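\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The worst-case cost of cut-robust preconditioning of the finite cell method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Preconditioners for the finite cell method aim to remove the effect of small trimmed cells at negligible cost, without changing the discretization. We show that in three dimensions this is in general impossible for incomplete Cholesky factorizations and sparse approximate inverses. We consider Poisson's equation on uniform meshes, with natural conditions on the trimmed boundary and with Lagrange or maximally smooth B-spline bases of any fixed order. For $N$ unknowns and $N_\Gamma$ trimmed cells, a triangular factor that gives a cut-independent condition number needs of the order of $N+N_\Gamma^{4/3}$ nonzero entries, in the worst case over domains that the mesh resolves. This number always suffices on such domains, and no choice of ordering, pattern or values improves on it. Inverse factors need of the order of $N_\Gamma^{5/3}$ entries, and explicit approximate inverses $N_\Gamma^2$. For $N_\Gamma\simeq N$ these are the sizes of the exact factorizations and the exact inverse. The lower bounds are unconditional. They hold on a periodic porous scaffold with suitably placed small asperities, in which every trimmed cell is a shape-regular pyramid. On such domains, one application of any cut-robust preconditioner solves an arbitrary consistent sparse system with entries in $\{-1,0,1\}$ to any prescribed accuracy.
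\end{abstract}

\section{Introduction}

The Finite Cell Method (FCM, \cite{PDR}) restricts a basis on a Cartesian mesh to a physical domain that the mesh does not fit. It is especially attractive for porous and scanned geometries, where fitted meshes are difficult to generate and a large part of all cells is trimmed.

Small trimmed cells make the system matrix ill-conditioned. De Prenter, Verhoosel, van Zwieten and van Brummelen \cite{source} proved that for shape-regular cuts the condition number grows at least like $\eta^{-(2p+1-2/d)}$, where $\eta$ is the smallest volume fraction, $p$ the order and $d$ the dimension. They set the goal of removing this dependence by an inexpensive algebraic preconditioner, so that the weak form and the approximation space stay intact. For this purpose they introduced the sparse inverse Cholesky factor SIPIC, and they suggested that other Cholesky-based techniques would be effective too. The subject has since developed along the following lines.
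\begin{itemize}
\item \emph{Schwarz methods:} Blocks of functions on trimmed cells are inverted, either in a one-level method \cite{flow,Jomo} or within multigrid \cite{mg}. These methods perform well in large computations; see the review \cite{review}.
\item \emph{Deflation:} Voet, M\"oller, Antolin and Vuik \cite{Voet} exhibit cuts on which diagonal scaling, SIPIC and the published block selection rules fail. They propose a deflation method instead.
\item \emph{Stabilization:} Ghost penalties \cite{Burman} and extended bases \cite{HRW} remove the small eigenvalues by changing the discrete problem. Optimal preconditioners are known for stabilized systems \cite{GR}.
\end{itemize}
The counterexamples in \cite{Voet} concern particular rules. They leave open whether a better choice of blocks, ordering or sparsity pattern is both robust and inexpensive on every reasonable geometry. The objective of this work is to settle that question.

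We consider Poisson's equation in three dimensions, with natural conditions on the trimmed boundary, on domains that are resolved by a uniform mesh in the sense of Section~\ref{sec:resolved}. The basis consists of Lagrange functions or maximally smooth B-splines of any fixed order. Let $N$ be the number of unknowns and $N_\Gamma$ the number of trimmed cells. A preconditioner is called \emph{cut-robust} if its condition number has a bound independent of $\eta$; the bound may grow with $N$. Up to constants, we obtain the following worst-case numbers of nonzero entries for a cut-robust preconditioner $\B\approx\A^{-1}$.
\begin{center}
\begin{tabular}{lll}
Format & Necessary & Sufficient\\ \hline
Triangular factor, $\B^{-1}=\Lm\Lm^T$ & $N+N_\Gamma^{4/3}$ & $N+N_\Gamma^{4/3}$\\
Inverse factor, $\B=\Sm^T\Sm$ (SIPIC, additive Schwarz) & $N_\Gamma^{5/3}$ & $N^{5/3}$\\
Explicit matrix $\B$ & $N_\Gamma^{2}$ & $N^2$
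\end{tabular}
\end{center}
A robust triangular factor of linear size can therefore be guaranteed if and only if $N_\Gamma=O(N^{3/4})$. In the regime $N_\Gamma\simeq N$ of porous media, none of the three formats is asymptotically smaller than its exact counterpart. We also prove a lower bound on the coarse spaces of multiplicative Schwarz and Galerkin multigrid methods. For preconditioners of unrestricted form we give a reduction from general sparse linear systems. All lower bounds concern constructed domains, and say nothing about typical ones.

The mechanism is the function with which the scaling relation of \cite{source} is derived, namely the product of $p$th powers centered at a small trimmed cell. When neighboring trimmed cells share a basis function, the amplitudes of these functions are tied together. A chain of trimmed cells then transmits a number, and a slightly smaller trimmed cell adds numbers. In this way the surface of a porous body can carry any sparse system of equations.

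Several ingredients come from other areas. Reductions from general to structured linear systems are due to Kyng and Zhang \cite{KZ}, and one for Maxwell's equations is given in \cite{Aug}. Kelner, Koehler, Meka and Rohatgi \cite{KKMR1,KKMR2}, working on sparse regression, showed that a sparse matrix whose kernel is far from all sparse vectors forces dense preconditioners. They also introduced the robustness to erasures of which Lemma~\ref{lem:code} is a variant. Section~\ref{sec:inverse} follows their idea. The upper bound combines a splitting in the spirit of \cite{GR,Voet} with results of \cite{LPS,LRT}. Our contributions are the encoding by shape-regular trimmed cells and the resulting sharp bounds for the finite cell method, in particular for triangular factors in every ordering.

Section~\ref{sec:fcm} fixes the formulation. Section~\ref{sec:cells} analyzes the interaction of small trimmed cells, and Section~\ref{sec:cost} derives the bounds on preconditioners. Conclusions follow in Section~\ref{sec:conclusion}. Two combinatorial lemmas are proved in the appendices.

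\section{The finite cell method}\label{sec:fcm}

\subsection{Model problem and weak form}

Let $\Omega\subset\mathbb{R}^3$ be a bounded Lipschitz domain. We scale the mesh size to one, so that the cells are the open unit cubes of the integer grid. A cell is \emph{active} if it meets $\Omega$. An active cell is \emph{untrimmed} if it lies in $\Omega$, and \emph{trimmed} otherwise. The smallest volume $|K\cap\Omega|$ of an active cell $K$ is denoted by $\eta$.

We fix $p\geq1$ and one of two tensor product bases: the uniform $C^{p-1}$ B-splines, or the $C^0$ Lagrange basis for a fixed set of nodes that includes the end points of the unit interval. Both are partitions of unity. On each cell, the functions that do not vanish identically form a basis of $\mathbb{Q}_p$, the polynomials of degree at most $p$ in each variable. The approximation space is spanned by the $N$ functions $\phi_i$ that do not vanish identically on $\Omega$.

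We consider $-\Delta u=f$ with Dirichlet conditions on $\Gamma^D\subset\partial\Omega$, which is a nonempty union of faces of untrimmed cells, and Neumann conditions elsewhere. As in \cite{source}, the system matrix is $A_{ij}=\mathcal{F}(\phi_i,\phi_j)$, with Nitsche's form
\begin{equation}
\mathcal{F}(v,u)=\int_\Omega\nabla v\cdot\nabla u\,{\rm d}V+\int_{\Gamma^D}\big(\beta vu-v\partial_nu-u\partial_nv\big)\,{\rm d}S .
\end{equation}
On a cell $K$ we take $\beta=2C_K$, where $C_K$ is the best constant in $\|\partial_nv\|^2_{L^2(\Gamma^D\cap\partial K)}\leq C_K\|\nabla v\|^2_{L^2(K)}$ on $\mathbb{Q}_p$. Young's inequality gives
\begin{equation}\label{eq:norm}
\mathcal{F}(v,v)\simeq\|\nabla v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\Gamma^D)}^2 .
\end{equation}

The constants $c,C>0$ and those implied by $\lesssim$ and $\simeq$ depend only on the basis and on the resolution parameters $\rho$ and $m$ introduced below. We write $X\preceq Y$ for $X\leq N^CY$. The Euclidean norm is $|\cdot|$, and $\|x\|_\A^2=x^T\A x$. For a Symmetric Positive Definite (SPD) matrix $\B$, the ratio of the extreme eigenvalues of $\B\A$ is $\kappa(\B\A)$. A matrix is called \emph{triangular} if it is lower triangular after a symmetric permutation. Arithmetic is exact throughout.

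\subsection{Resolved domains}\label{sec:resolved}

We call $\Omega$ \emph{$\rho$-resolved} if
\begin{enumerate}
\item every active cell is within distance $\rho$ of an untrimmed cell;
\item any two untrimmed cells with centers at distance $D$ are joined by at most $\rho D$ steps between untrimmed cells that share a face.
\end{enumerate}
Nothing is assumed about the size or shape of the trimmed cells.

A basis function is \emph{strong} if its support contains an untrimmed cell, and \emph{weak} otherwise. Let $u$ collect the strong coefficients of $v$, and let $I_K$ index the functions supported on $K$. Define the symmetric matrix $\Hm$ by
\begin{equation}
u^T\Hm u=\sum_{K\text{ untrimmed}}\ \sum_{i,j\in I_K}(u_i-u_j)^2+\sum_{\substack{K\text{ untrimmed,}\\ \text{with a face in }\Gamma^D}}\ \sum_{i\in I_K}u_i^2 .
\end{equation}
On each untrimmed cell, the contributions to this sum and to the right-hand side of \eqref{eq:norm} are forms on $\mathbb{Q}_p$ with the same kernel, so they are equivalent. Moreover, every strong index is joined to one at $\Gamma^D$ by at most $N$ differences. Hence, if $x$ is the full coefficient vector of $v$,
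\begin{equation}\label{eq:strong}
u^T\Hm u\lesssim\|x\|_\A^2\qquad\text{and}\qquad|u|\preceq\|x\|_\A .
\end{equation}

\section{Analysis of interacting trimmed cells}\label{sec:cells}

We first determine the functions of low energy on one small trimmed cell. We then place such cells on a scaffold, and show that together they impose any prescribed system of equations.

\subsection{A single trimmed cell}\label{sec:single}

Consider the cell $K=(0,1)^3$ with coordinates $(x,y,t)$, and suppose that its neighbor across $t=0$ is untrimmed. With $X=x-\xi$ and $Y=y-\frac12$, let $K\cap\Omega$ be the pyramid
\begin{equation}
P=\big\{0<2t<s-\max(|X|,|Y|)\big\},\qquad \tfrac13\leq\xi\leq\tfrac23,\quad 0<s<\tfrac13 .
\end{equation}
Its volume is $2s^3/3$. A combination of weak functions vanishes on the neighbor. On $K$ it therefore belongs to the space $\mathcal{P}$ of polynomials in $\mathbb{Q}_p$ that are divisible by $t^p$ (B-splines) or by $t$ (Lagrange). Scaling $P$ to unit size gives, for $q=\sum q_{ijk}X^iY^jt^k\in\mathcal{P}$,
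\begin{equation}\label{eq:scaling}
\|\nabla q\|_{L^2(P)}^2\simeq\sum q_{ijk}^2\,s^{2(i+j+k)+1}.
\end{equation}

For a given small $\eta$ we use three sizes $s_2<s_1<s_0$. These and a number $\tau$ are defined by
\begin{equation}
\tfrac23s_2^3=\eta,\qquad s_\nu^{3p-\nu+1/2}=\tau\quad(\nu=0,1,2).
\end{equation}
Put $\varepsilon=\eta^{1/5}$. Then $s_1=s_2^{(6p-3)/(6p-1)}\leq s_2^{3/5}\lesssim\varepsilon$. The \emph{soft space} $U_\nu$ of a pyramid of size $s_\nu$ is spanned by the monomials $X^iY^jt^k\in\mathcal{P}$ with $i+j+k>3p-\nu$. In any fixed norm on $\mathbb{Q}_p$, \eqref{eq:scaling} implies
\begin{equation}\label{eq:soft}
\tau\dist(q,U_\nu)\lesssim\|\nabla q\|_{L^2(P)}\quad(q\in\mathcal{P}),\qquad
\|\nabla q\|_{L^2(P)}\lesssim\tau\varepsilon\|q\|\quad(q\in U_\nu).
\end{equation}

The $p+1$ univariate basis functions on $(0,1)$ are ordered from left to right. The first and last coefficients of $(x-\xi)^p$ are
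\begin{equation}\label{eq:marsden}
(-1)^p\psi(\xi)\quad\text{and}\quad\psi(1-\xi),\qquad
\psi(z)=\begin{cases}z(z+1)\cdots(z+p-1)&\text{(B-splines)},\\ z^p&\text{(Lagrange)}.\end{cases}
\end{equation}
For B-splines this is Marsden's identity \cite{deBoor}, which expresses every coefficient as a product of $p$ factors $k-\xi$, with $k$ running over the interior knots of the B-spline.

The four basis functions that are last in $t$ and first or last in $x$ and $y$ are the \emph{ports} of $K$. Their coefficients are denoted by $\pi_{\sigma\sigma'}$, where $\sigma,\sigma'$ equal $-1$ for first and $+1$ for last. The three sizes act on the ports as follows.
\begin{itemize}
\item \emph{Ground} ($\nu=0$, $\xi=\frac12$): The soft space is $\{0\}$.
\item \emph{Junction} ($\nu=1$): The soft space is spanned by $X^pY^pt^p$, so each port value determines the others. For a \emph{plain} junction, $\xi=\frac12$, the four values agree up to sign and diagonally opposite values are equal. In general, diagonally opposite values have the ratio $g(\xi)^{\pm1}$, where $g(\xi)=\psi(1-\xi)/\psi(\xi)$. Since $g(\frac13)\geq2$ and $g(\frac23)\leq\frac12$, every gain in $[1,2]$ is available in either direction.
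\item \emph{Adder} ($\nu=2$, $\xi=\frac12$): The soft space contains
\[
U_2'={\rm span}\{X^pY^pt^p,\ X^{p-1}Y^pt^p,\ X^pY^{p-1}t^p\}.
\]
By \eqref{eq:marsden} and its derivative in $\xi$, the port values of $X^iY^jt^p$ with $i,j\in\{p-1,p\}$ form a positive multiple of the vector $(\sigma^i\sigma'^j)$. These four vectors are orthogonal. The port values therefore map $U_2'$ bijectively onto the solutions of
\begin{equation}\label{eq:adder}
\sum_{\sigma,\sigma'}(\sigma\sigma')^{p-1}\pi_{\sigma\sigma'}=0 .
\end{equation}
We have $U_2=U_2'$, except for Lagrange bases with $p\geq2$, where $X^pY^pt^{p-1}$ is soft as well.
\end{itemize}
If two diagonally opposite ports of an adder are held at zero, \eqref{eq:adder} makes the other two values opposite in sign. We call this arrangement an \emph{inverter}.

\subsection{A periodic scaffold}\label{sec:scaffold}

Fix a sufficiently large multiple $m$ of $2p$. It is the number of cells across a beam, and it may be as large as desired. For an integer $M\geq1$ and $0\leq j,k\leq M$, consider the beams
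\begin{equation}
m\big[(-1,2M+3)\times(2j,2j+1)\times(2k,2k+3)\big],
\end{equation}
with the first two coordinates interchanged when the layer index $k$ is odd. Their union $\Omega_0$ is a stack of crossing beams in which consecutive layers overlap by a third of their height. We let $\Gamma^D$ be its boundary in the plane $z=0$. The long side faces with outward normal $+e_x$ or $+e_y$ are called \emph{walls}.

A \emph{scaffold domain} is obtained by attaching pyramids as in Section~\ref{sec:single} to the walls of $\Omega_0$, at most one per cell. It has $N\simeq M^3$, it is $\rho$-resolved with $\rho$ depending only on $m$, and it is uniformly Lipschitz on the scale of the beams. Its trimmed cells are all similar to one fixed pyramid, so the three shape assumptions of \cite[Section~3.2]{source} hold uniformly.

Let $\ell=p$ for B-splines and $\ell=1$ for Lagrange bases. Two univariate cells at offset greater than $\ell$ share no basis function. At offset $\ell$ they share exactly one, which is the last of one cell and the first of the other. A cell outside $\Omega_0$ with its base on a wall is \emph{admissible} if
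\begin{itemize}
\item its base, enlarged by $\ell$ in all tangential directions, still lies in $\partial\Omega_0$;
\item the tangential coordinates of its lowest corner are $(\ell i,\ell k)$, where $i+k$ is even on walls with normal $e_y$ and odd on walls with normal $e_x$.
\end{itemize}
By the first condition, all basis functions needed to represent $\mathcal{P}$ on the cell are weak. Two admissible cells are \emph{linked} in either of two cases:
\begin{enumerate}
\item they lie on the same wall, at tangential offset $(\pm\ell,\pm\ell)$;
\item their lowest corners are $(x_0+\ell,y_0,z)$ and $(x_0,y_0+\ell,z\pm\ell)$, where $\{x=x_0,\ y=y_0\}$ is a concave edge between their walls.
\end{enumerate}
Linked cells share exactly one port. They share no other weak function, except for the Lagrange nodes on the common edge in the first case. On that edge, two multiples of $t^p$ agree as soon as their port values agree.

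Define a lattice with sites $(i,j,k)\in\{0,\dots,M\}^3$. Its edges are the unit steps in $k$, the unit steps in $i$ for even $k$, and the unit steps in $j$ for odd $k$. This lattice can be drawn on the walls without crossings. For even $k$ the site is drawn at $m(2i+\frac32,2j+1,2k+\frac32)$, and for odd $k$ at $m(2i+1,2j+\frac32,2k+\frac32)$. Horizontal edges follow the middle third of a wall, which no other beam touches. The edge from $(i,j,k)$ to $(i,j,k+1)$ passes from one wall to the next through the point $m(2i+1,2j+1,2k+\frac52)$ on a concave edge.

The drawing is periodic and scales with $m$. For large $m$ we can therefore replace every site by an admissible cell, called a \emph{hub}, and every edge by a chain of linked cells of bounded length, called a \emph{track}. We do so in such a way that two of these cells share a weak function only if they are consecutive on a track, and that within distance $6\ell$ of a hub (in the maximum norm) the tracks follow different diagonal rays from it.

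The lattice is large enough to hold any sparse graph. The following form of a theorem of Kolmogorov and Barzdin \cite{KB} is proved in Appendix~\ref{app:routing}.

\begin{lemma}\label{lem:routing}
If $M\geq C\sqrt n$, every graph with $n$ vertices and degrees at most four can be embedded in the lattice, with vertices mapped to distinct sites and edges to internally disjoint paths that contain no further vertex. Each path has length between $\sqrt n$ and $C\sqrt n$. The embedding can be found in $O(n^{3/2})$ operations.
\end{lemma}

\subsection{Encoding of a linear system}

A \emph{four-term system} is a system $\G a=0$ in which every equation is a sum of four terms $\gamma a_i$ with $1\leq|\gamma|\leq2$. Every variable must occur, and it may occur several times in one equation.

In the remainder of this section, and in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:reduction}, the weak basis functions of a scaffold domain are divided by $\tau$. Such a diagonal scaling, applied to both the matrix and the preconditioner, changes neither sparsity patterns nor $\kappa(\B\A)$.

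\begin{proposition}\label{prop:encode}
Let $\G a=0$ be a four-term system with $n$ equations, let $M\geq C\sqrt n$, and let $0<\eta<c$. There are a scaffold domain with $N_\Gamma\simeq n^{3/2}$ and smallest volume fraction $\eta$, a matrix $\J$ with bounded entries, and a matrix $\R$ that selects one weak coefficient per variable, such that $\R\J=\mathbf{I}$ and
\begin{align}
\|\J a\|_\A&\preceq\varepsilon|a|&&\text{for all }a\in\ker\G,\label{eq:P1}\\
|\G\R x|+|x-\J\R x|&\preceq\|x\|_\A&&\text{for all }x\in\mathbb{R}^N.\label{eq:P2}
\end{align}
Moreover, with a finite set $\Theta\subset\mathbb{R}$ that depends only on the basis:
\begin{enumerate}
\item[(i)] Each variable $a_i$ has at least $\sqrt n$ \emph{copies}, that is, indices $j$ with $(\J a)_j=\pm a_i$ for all $a$.
\item[(ii)] Suppose that $\dist(|\gamma|,\Theta)\geq d_0$ for some $d_0\in(0,1]$ and all coefficients $\gamma\neq\pm1$. Then each entry of $\J a$ is zero, or equals $\theta a_i$ with $d_0^{\,p}\lesssim|\theta|\lesssim1$, or is a combination of the four terms of one equation with weights in $\Theta$.
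\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The domain.} Form a graph with one vertex for each equation and one for each term. Join every term to its equation, and join the terms of each variable in a path. Embed this graph by Lemma~\ref{lem:routing}. Put an adder on the hub of each equation, and a plain junction on every other cell of the embedded graph. All remaining cells receive no pyramid.

Without the adders, the junctions form one tree per variable. If every junction carries a soft polynomial and shared port values agree, all port values in a tree agree up to fixed signs. We let $\R$ select one port on a link of the $i$th tree, at least four steps from the adders, and identify its value with $a_i$.

We now modify the first two cells on each of the four diagonal arms of an adder. Let $\gamma a_i$ be the term of the arm. In units of $\ell$ and up to reflection, these cells are at offsets $(1,1)$ and $(2,2)$ from the hub. The first becomes a junction with gain $|\gamma|$ towards the hub. The second either stays plain or becomes an inverter, namely an adder with grounds at $(1,3)$ and $(3,1)$. These grounds share weak functions with no other trimmed cell. One of the two choices gives $(\sigma\sigma')^{p-1}\pi_{\sigma\sigma'}=\gamma a_i$ at the hub. Then \eqref{eq:adder} is the prescribed equation.

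The graph has between $4n$ and $8n$ edges, so $N_\Gamma\simeq n^{3/2}$. The adders have volume $\eta$.

\emph{The matrix $\J$.} Given $a$, give each junction, inverter and ground the soft polynomial with the port values just described, using $U_2'$ for inverters. Take the remaining coefficients on the adder of an equation from the element of $U_2'$ that has the prescribed values at three fixed ports. Set all strong coefficients to zero. This defines $\J a$. Property (i) holds because every tree contains a path with at least $\sqrt n$ plain links.

For (ii), only the junctions with $\xi\neq\frac12$ involve constants outside a fixed finite set. Their coefficients are multiples of $a_i$. The factor is zero or is comparable to a univariate coefficient of $(x-\xi)^p$. For B-splines that coefficient has modulus $\simeq1$. For Lagrange bases it is $(x_k-\xi)^p$, with $x_k$ a node. We include in $\Theta$ the numbers $g(x_k)^{\pm1}$ for all nodes in $[\frac14,\frac34]$. Since $g^{\pm1}$ is Lipschitz on that interval, $|x_k-\xi|\gtrsim d_0$.

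\emph{The estimates.} If $\G a=0$, the function with coefficients $\J a$ vanishes on $\Omega_0$. On every pyramid it is $\tau^{-1}$ times a soft polynomial of norm $\lesssim|a|$. The second part of \eqref{eq:soft} gives \eqref{eq:P1}.

For an arbitrary $x$, write the corresponding function on a trimmed cell $K$ as $v=v_{\rm s}+\tau^{-1}q_K$, where $v_{\rm s}$ is the strong part. By \eqref{eq:norm} and \eqref{eq:strong}, the gradients of $v$ and $v_{\rm s}$ have norm $\preceq\|x\|_\A$ on the pyramid. The first part of \eqref{eq:soft} gives
\begin{equation}\label{eq:near}
\dist(q_K,U_\nu)\preceq\|x\|_\A .
\end{equation}
Here $U_2$ can be replaced by $U_2'$. Indeed, for a Lagrange basis every adder shares an edge in the $t$-direction with a junction. By \eqref{eq:near} for that junction, the coefficient of $t^{p-1}$ along the edge is $\preceq\|x\|_\A$. This bounds the coefficient of $X^pY^pt^{p-1}$ on the adder.

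All port relations of Section~\ref{sec:single} thus hold with errors $\preceq\|x\|_\A$. A plain junction has gain $\pm1$, so the errors merely add up along a tree. The last two cells of an arm amplify them by a bounded factor. Every port value of $x$ therefore differs from that of $\J\R x$ by $\preceq\|x\|_\A$. Now \eqref{eq:adder} bounds $\G\R x$. Finally, an element of $U_1$ is determined by one port value and an element of $U_2'$ by three, so \eqref{eq:near} bounds the other weak entries of $x-\J\R x$. The strong entries are bounded by \eqref{eq:strong}.
\end{proof}

\section{The cost of preconditioning for FCM}\label{sec:cost}

Section~\ref{sec:upper} constructs a robust triangular factor. The matching lower bound and its companions are stated in Section~\ref{sec:lower} and proved in Sections~\ref{sec:inverse} and~\ref{sec:cholesky}. Section~\ref{sec:general} treats preconditioners of arbitrary form.

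\subsection{A robust triangular factor}\label{sec:upper}

\begin{theorem}\label{thm:upper}
On every $\rho$-resolved domain there is a triangular matrix $\Lm$ with at most $C(N+N_\Gamma^{4/3})$ nonzero entries such that $\kappa\big((\Lm\Lm^T)^{-1}\A\big)\leq C$. The constant depends only on the basis and on $\rho$.
\end{theorem}

\begin{proof}
Write $x=(w,u)$, with $w$ weak and $u$ strong. Assign to each weak function one strong function at bounded distance, and let $\E u$ copy the corresponding coefficients.

On a trimmed cell, the gradient of the function with coefficients $(\E u,u)$ is bounded by differences of strong coefficients at bounded distance. These are controlled by the terms of $u^T\Hm u$ along chains of bounded length, and each term is used a bounded number of times. Hence $\|(\E u,u)\|_\A^2\lesssim u^T\Hm u$. With \eqref{eq:strong} and the triangle inequality we obtain
\begin{equation}\label{eq:split}
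\|x\|_\A^2\simeq(w-\E u)^T\A_{\rm w}(w-\E u)+u^T\Hm u,
\end{equation}
where $\A_{\rm w}$ is the weak diagonal block of $\A$.

The matrix $\Hm$ is SPD and diagonally dominant, with nonpositive off-diagonal entries. Lee, Peng and Spielman \cite{LPS} proved that any such matrix of order $k$ is spectrally equivalent, with absolute constants, to $\Lm_0\Lm_0^T$ for a triangular $\Lm_0$ with $O(k)$ nonzero entries.

The block $\A_{\rm w}$ has order $O(N_\Gamma)$, and its graph is contained in the intersection graph of a family of balls with bounded overlap. Each subgraph with $k$ vertices thus has a balanced separator of size $O(k^{2/3})$ \cite{MTTV}. Nested dissection \cite{LRT} then gives $\A_{\rm w}=\Lm_{\rm w}\Lm_{\rm w}^T$ with $O(N_\Gamma^{4/3})$ nonzero entries. Take
\[
\Lm=\begin{bmatrix}\Lm_{\rm w}&0\\-\E^T\Lm_{\rm w}&\Lm_0\end{bmatrix}.
\]
By \eqref{eq:split}, $|\Lm^Tx|\simeq\|x\|_\A$. Since $\E$ has one nonzero entry per row, $\E^T\Lm_{\rm w}$ has no more nonzero entries than $\Lm_{\rm w}$.
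\end{proof}

The theorem bounds the storage and the cost of applying the factor, not the cost of computing it. For comparison, nested dissection of the whole matrix $\A$ gives an exact factor with $O(N^{4/3})$ entries. Its elimination tree has height $O(N^{2/3})$, and each column of the inverse factor is supported on a path to the root. The exact inverse factor therefore has $O(N^{5/3})$ entries.

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix the basis and the beam width $m$ as above. There are $c,C>0$ with the following property. For all $N^*\geq N_\Gamma^*\geq1$ and $0<\eta<c$, there is a scaffold domain with $N\simeq N^*$, $N_\Gamma\simeq N_\Gamma^*$ and smallest volume fraction $\eta$, on which every SPD matrix $\B$ with
\begin{equation}\label{eq:robust}
\kappa(\B\A)\leq N^{-C}\eta^{-2/5}
\end{equation}
satisfies:
\begin{enumerate}
\item[(a)] If $\B^{-1}=\Lm\Lm^T$ with $\Lm$ triangular, then at least $cN_\Gamma^{2/3}$ columns of $\Lm$ have at least $cN_\Gamma^{2/3}$ nonzero entries each.
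\item[(b)] If $\B=\Sm^T\Sm$, with $\Sm$ square or rectangular, then at least $cN_\Gamma^{2/3}$ rows of $\Sm$ have at least $cN_\Gamma$ nonzero entries each.
\item[(c)] $\B$ has at least $cN_\Gamma^2$ nonzero entries.
\end{enumerate}
On the same domain:
\begin{enumerate}
\item[(d)] Let $\mathbf{T}_i=\Sm_i^T\Sm_i\A$ satisfy $\|\mathbf{I}-\mathbf{T}_i\|_\A\leq1$ for $i=1,\dots,k$. Suppose that the rows of $\Sm_1,\dots,\Sm_k$ with more than $cN_\Gamma$ nonzero entries together span a space of dimension less than $cN_\Gamma^{2/3}$. Then
\[
\|(\mathbf{I}-\mathbf{T}_k)\cdots(\mathbf{I}-\mathbf{T}_1)\|_\A\geq1-kN^C\eta^{1/5}.
\]
\end{enumerate}
\end{theorem}

Every cut-robust preconditioner satisfies \eqref{eq:robust} for small $\eta$. If its bound is polynomial in $N$, as is the bound $h^{-2}$ observed in \cite{source}, an $\eta$ that is polynomially small in $N$ suffices. The preconditioner may use full knowledge of the geometry and unlimited set-up time. Since an invertible $\Lm$ has at least $N$ entries, (a) and Theorem~\ref{thm:upper} determine the worst-case size of a robust triangular factor up to a constant, for all sufficiently large fixed $\rho$.

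Part (d) applies to multiplicative Schwarz methods and to Galerkin multigrid cycles with convergent point or block Jacobi or Gauss--Seidel smoothers, for any prolongations. There the rows of $\Sm_i$ span the correction spaces, expressed in the finest basis. A robust method of this kind needs of the order of $N_\Gamma^{2/3}$ independent correction functions, each with of the order of $N_\Gamma$ nonzero coefficients.

The domain encodes the system in the following lemma, which is proved in Appendix~\ref{app:code}. We write $\Nb(\alpha)$ for the set of variables in equation $\alpha$, and $y_Z$ for the restriction of a vector to an index set $Z$.

\begin{lemma}\label{lem:code}
There are absolute constants $0<\delta'<\delta<1$ and $K_0$ with the following property. Let $\Theta$ be finite, let $n$ be sufficiently large, and put $r=\lfloor2^{-27}\delta n\rfloor$. There is an $(n-r)\times n$ matrix $\G$ with $32$ nonzero entries per row and $31$ or $32$ per column, all in $[1,2]$ and at distance at least $n^{-2}$ from $\Theta$, such that:
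\begin{enumerate}
\item[(i)] $|a|_1\leq|\G a|_1$ whenever $a$ has at most $\delta n$ nonzero entries.
\item[(ii)] Two equations share at most four variables. If $y$ has at most $\delta n$ nonzero entries and every equation in its support has at most eight variables in a set $Z$, then $|y|_1\leq|(\G^Ty)_{Z^c}|_1$.
\item[(iii)] To every set $Z$ of at most $\delta n$ variables corresponds a set $\mathcal{U}(Z)$ of at most $\delta n$ equations. It increases with $Z$, and $\mathcal{U}(\emptyset)=\emptyset$. If $|Z|\leq\delta'n$, then for all $y$
\[
|y_{\mathcal{U}(Z)^c}|_\infty\leq n^{K_0}|(\G^Ty)_{Z^c}|_\infty .
\]
\end{enumerate}
\end{lemma}

By (iii) with $Z=\emptyset$, the rows of $\G$ are independent, so $W=\ker\G$ has dimension $r$.

Choose $n\simeq(N_\Gamma^*)^{2/3}$ and $M\simeq(N^*)^{1/3}$, both large enough. Split each equation into $15$ four-term equations by introducing $14$ partial sums as new variables, and apply Proposition~\ref{prop:encode}. Compose the resulting $\J$ with the map that appends the partial sums, and restrict $\R$ to the $n$ original variables. The residuals of the four-term equations bound both the original residuals and the errors in the partial sums. Hence $\R\J=\mathbf{I}$, \eqref{eq:P1}, \eqref{eq:P2} and property (i) of the proposition hold for the matrix $\G$ of Lemma~\ref{lem:code}. This fixes the domain for the next two sections.

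We abbreviate $\kappa=\kappa(\B\A)$. In each of (a)--(c) we show that failure of the conclusion implies $1\preceq\sqrt\kappa\,\varepsilon$. This contradicts \eqref{eq:robust} when the exponent there is large enough.

\subsection{Approximate inverses and subspace corrections}\label{sec:inverse}

Call $x\in\mathbb{R}^N$ \emph{sparse} if it has at most $\delta n^{3/2}$ nonzero entries. We claim that
\begin{equation}\label{eq:sparse}
|x|\preceq\|x\|_\A\qquad\text{for sparse }x.
\end{equation}
Indeed, all but at most $\delta n$ variables have a copy at which $x$ vanishes. For these variables, \eqref{eq:P2} gives $|(\R x)_i|\preceq\|x\|_\A$. Setting these entries of $\R x$ to zero leaves a vector $a$ with at most $\delta n$ nonzero entries and $|\G a|\preceq\|x\|_\A$. Lemma~\ref{lem:code}(i) then bounds $a$, and hence $\R x$. A second use of \eqref{eq:P2} proves \eqref{eq:sparse}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (d)]
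Let $V_0\subset\mathbb{R}^N$ have dimension less than $r$. Choose a unit vector $f\in\J W$ orthogonal to $V_0$. Since $|\J a|\geq|a|$, \eqref{eq:P1} gives $\|f\|_\A\preceq\varepsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:large}
1\preceq\varepsilon^2f^T\A^{-1}f .
\end{equation}
If every row of a matrix $\Sm$ is sparse or lies in $V_0$, then \eqref{eq:sparse}, summed over the sparse rows, gives
\begin{equation}\label{eq:small}
f^T\Sm^T\Sm f\preceq{\rm tr}(\Sm^T\Sm\A).
\end{equation}

For (b), scale $\B$ so that $\A^{-1}\leq\B\leq\kappa\A^{-1}$. If fewer than $r$ rows are not sparse, let $V_0$ be their span. The trace in \eqref{eq:small} is at most $N\kappa$, so \eqref{eq:large} yields $1\preceq\kappa\varepsilon^2$.

For (d), let $V_0$ be the span of all rows that are not sparse, and put $e=\A^{-1}f$. Each $\mathbf{T}_i$ is self-adjoint in the $\A$-inner product, with spectrum in $[0,2]$. By \eqref{eq:small} and \eqref{eq:large},
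\[
\|\mathbf{T}_ie\|_\A^2\leq2f^T\Sm_i^T\Sm_if\preceq1\preceq\varepsilon^2\|e\|_\A^2 .
\]
The product in (d) changes $e$ by $-\sum_i(\mathbf{I}-\mathbf{T}_k)\cdots(\mathbf{I}-\mathbf{T}_{i+1})\mathbf{T}_ie$, whose norm is $\preceq k\varepsilon\|e\|_\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Scale $\B$ as before and consider its column $x=\B e_j$. From $\B\A\B\leq\kappa\B$ we have $\|x\|_\A^2\leq\kappa x_j$. Also $x_j\geq(\A^{-1})_{jj}\geq(\J a)_j^2/\|\J a\|_\A^2$ for every $a\neq0$. With \eqref{eq:P1},
\begin{equation}\label{eq:column}
\frac{\|x\|_\A}{x_j}\preceq\sqrt\kappa\,\varepsilon\,\frac{|a|}{|(\J a)_j|}\qquad\text{for }a\in\ker\G\text{ with }(\J a)_j\neq0.
\end{equation}
The orthogonal projector onto $W$ has trace $r$, so at least $r/2$ of its diagonal entries are at least $r/(2n)$. For such an index $i$, let $a$ be the projection of $e_i$ and let $j$ be a copy of $i$. Then $|a|\lesssim|(\J a)_j|$. If $x$ were sparse, \eqref{eq:sparse} and \eqref{eq:column} would give $1\preceq\sqrt\kappa\,\varepsilon$. Hence at least $r\sqrt n/2$ columns of $\B$ have more than $\delta n^{3/2}$ nonzero entries.
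\end{proof}

\subsection{Incomplete Cholesky factors}\label{sec:cholesky}

A sparse triangular matrix can have a dense inverse, so \eqref{eq:sparse} does not settle part (a). Instead we stop the elimination when a small fixed fraction of the variables is left. The remaining coefficients then obey many linear relations that can only be derived from a large number of equations at once. We show that short columns cannot represent these relations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Step 1: The rows of $\J$.} We use Proposition~\ref{prop:encode}(ii) with $d_0=n^{-2}$. It shows that every nonzero row of $\J$ has the form
\[
f_j=\theta\sum_{i\in\Nb(\alpha_j)}\omega_iG_{\alpha_ji}\,e_i
\]
for some equation $\alpha_j$. Here $1\preceq|\theta|\lesssim1$, and the $\omega_i$ lie in a fixed finite set. If no $\omega_i$ vanishes, subtract from $f_j$ the multiple of row $\alpha_j$ of $\G$ that makes one of them vanish. This does not affect $\J$ on $W$ or the copies, and it preserves \eqref{eq:P2}. Afterwards every nonzero row satisfies
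\begin{equation}\label{eq:rows}
1\preceq|f_j|\lesssim1,\qquad{\rm supp}\,f_j\subsetneq\Nb(\alpha_j).
\end{equation}

\emph{Step 2: A late stage of the elimination.} Order the unknowns so that $\Lm$ is lower triangular, and scale it so that $\A\leq\Lm\Lm^T\leq\kappa\A$. For a final segment $I=\{j_0,\dots,N\}$, let $T=\bigcup_{j\in I}{\rm supp}\,f_j$. As $j_0$ decreases, $T$ grows by fewer than $32$ variables at a time, and it ends with all $n$. Fix $I$ such that $\delta n/2\leq|T|\leq\delta n$.

The nonzero rows $f_j$ with $j\in I$ involve at least $\delta n/64$ different equations $\alpha_j$. In the bipartite graph of $\G$, at most $32^4$ equations lie within distance four of a given one. We can thus select $q\geq2^{-26}\delta n\geq2r$ nonzero rows, with index set $Q\subset I$, whose equations have mutual distances greater than four.

Let $V$ be the span of the rows of $\G$ indexed by $\mathcal{U}(T)$.

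\emph{Step 3: The selected rows are far from $V$.} We claim that
\begin{equation}\label{eq:transversal}
|z|\preceq\dist(\J^Tz,V)\qquad\text{for all }z\in\mathbb{R}^N\text{ supported in }Q.
\end{equation}
Let $e=\J^Tz-\G^Ty$, with $y$ supported in $\mathcal{U}(T)$. Split $y=y'+y''$, where $y'$ is supported on the selected equations and $y''$ on the others. Put $Z=\bigcup_{j\in Q}\Nb(\alpha_j)$.

An unselected equation shares variables with at most one selected equation, so it has at most four variables in $Z$. Outside $Z$ we have $e=-\G^Ty''$. Lemma~\ref{lem:code}(ii) gives $|y''|_1\leq|e|_1$, and therefore $|\J^Tz-\G^Ty'|_1\lesssim|e|_1$.

The sets $\Nb(\alpha_j)$ with $j\in Q$ are disjoint. On each of them, $\J^Tz-\G^Ty'$ equals $z_jf_j$ minus $y_{\alpha_j}$ times row $\alpha_j$ of $\G$. Evaluation at a variable where $f_j$ vanishes bounds $y_{\alpha_j}$, and then \eqref{eq:rows} bounds $z_j$. This proves \eqref{eq:transversal}.

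\emph{Step 4: Many relations must be represented by $\Lm$.} Let $\mathcal{Z}$ be the space of all $z$ supported in $Q$ for which $\J^Tz$ is orthogonal to $W$. Its dimension is at least $q-r\geq r$. For $z\in\mathcal{Z}$ we have $\J^Tz=\G^Ty$, where $|y|\preceq|z|$ by Lemma~\ref{lem:code}(iii) with $Z=\emptyset$. By \eqref{eq:P2}, for every $x$,
\[
|z\cdot x|=|z\cdot(x-\J\R x)+y\cdot\G\R x|\preceq|z|\,\|x\|_\A\leq|z|\,|\Lm^Tx| .
\]
Hence $\mu=\Lm^{-1}z$ satisfies $|\mu|\preceq|z|$. Since $\Lm$ is lower triangular, $\mu$ is supported in $I$. With $L_j$ the $j$th column of $\Lm$,
\begin{equation}\label{eq:expand}
\J^Tz=\sum_{j\in I}\mu_j\,\J^TL_j .
\end{equation}

\emph{Step 5: Short columns are close to $V$.} Call a column \emph{short} if it has at most $\delta'n/32$ nonzero entries. Let $L_j$ be short, with $j\in I$. It is supported in $I$, so the support $Z_j$ of $\J^TL_j$ lies in $T$, and $|Z_j|\leq\delta'n$. For $a\in W$, \eqref{eq:P1} gives
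\[
|\J^TL_j\cdot a|\leq|\Lm^T\J a|\preceq\sqrt\kappa\,\varepsilon|a| .
\]
Thus $\J^TL_j=\G^Ty+e$ for some $y$ and $e$ with $|e|\preceq\sqrt\kappa\,\varepsilon$. Outside $Z_j$ we have $\G^Ty=-e$. By Lemma~\ref{lem:code}(iii), the entries of $y$ outside $\mathcal{U}(Z_j)\subset\mathcal{U}(T)$ are $\preceq|e|$. Consequently
\begin{equation}\label{eq:short}
\dist(\J^TL_j,V)\preceq\sqrt\kappa\,\varepsilon .
\end{equation}

\emph{Step 6: Conclusion.} Suppose that fewer than $r$ columns are not short. Since $\dim\mathcal{Z}\geq r$, there is a unit vector $z\in\mathcal{Z}$ for which $\mu=\Lm^{-1}z$ vanishes at all of them. Then \eqref{eq:transversal}, \eqref{eq:expand} and \eqref{eq:short} give $1\preceq\sqrt\kappa\,\varepsilon$, a contradiction. So at least $r$ columns have more than $\delta'n/32$ nonzero entries. As $r\simeq n\simeq N_\Gamma^{2/3}$, this proves (a).
\end{proof}

\subsection{Preconditioners of arbitrary form}\label{sec:general}

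For methods outside the classes of Theorem~\ref{thm:lower} we have no unconditional bound. We can show, however, that they must do the work of a general sparse solver.

\begin{theorem}\label{thm:reduction}
Let $\mathbf{D}a=b$ be a system with $b\neq0$, with entries in $\{-1,0,1\}$ of which $n$ are nonzero, without zero rows or columns, and with a solution $a^*$. Let $0<\eta<c$. Given the three pyramid sizes, one can compute in $O(n^{3/2})$ arithmetic operations the matrix $\A$ of a scaffold domain with $N=O(n^{3/2})$ and smallest volume fraction $\eta$, together with indices $j_0,j_1,j_2,\dots$, such that the following holds. For every SPD matrix $\B$, the vector $x=\B e_{j_0}$ yields numbers $a_i=x_{j_i}/x_{j_0}$ with
\[
|\mathbf{D}a-b|\leq N^C\eta^{1/5}\sqrt{\kappa(\B\A)}\,(1+|a^*|).
\]
\end{theorem}

\begin{proof}
Consider $\mathbf{D}a-a_0b=0$. Split long equations by partial sums. Pad short ones with a new variable $z$, subject to $z+z+z+z=0$. This gives a four-term system with $O(n)$ equations and coefficients $\pm1$. Its kernel contains a vector with $a_0=1$ and norm $\preceq1+|a^*|$.

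Apply Proposition~\ref{prop:encode} with $M\simeq\sqrt n$, and let $j_i$ be the index that $\R$ selects for $a_i$. All pyramids have $\xi=\frac12$, and each cell is integrated exactly in $O(1)$ operations. The derivation of \eqref{eq:column} used only \eqref{eq:P1}. Together with \eqref{eq:P2} it gives
\[
|\G\R x|/x_{j_0}\preceq\sqrt{\kappa(\B\A)}\,\varepsilon\,(1+|a^*|).
\]
The residual $\mathbf{D}a-b$ consists of bounded combinations of the entries of $\G\R x/x_{j_0}$. The ratios $a_i$ do not depend on the scaling of the weak functions.
\end{proof}

Suppose that a cut-robust preconditioner could be set up and applied once in $O(N^\alpha)$ operations on all scaffold domains, where $\alpha\geq1$. By choosing $\eta$ small, one would solve all these systems to any prescribed accuracy in $O(n^{3\alpha/2})$ operations. For $\alpha<4/3$ this is less than the $O(n^2)$ operations in which conjugate gradients on the normal equations terminate in exact arithmetic. We know of no such algorithm.

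\section{Concluding remarks}\label{sec:conclusion}

We have determined the worst-case size of a cut-robust triangular preconditioner for the three-dimensional finite cell method on resolved domains with natural conditions on the trimmed boundary. It is of the order $N+N_\Gamma^{4/3}$, for Lagrange and maximally smooth B-spline bases of every fixed order. In the worst case, an exact factorization of the block of weak functions thus cannot be improved by more than a constant factor. Inverse factors such as SIPIC need at least of the order of $N_\Gamma^{5/3}$ entries, however the nearly dependent functions are detected and grouped.

The results separate two regimes. Under refinement of a fixed Lipschitz domain, $N_\Gamma=O(N^{2/3})$, and Theorem~\ref{thm:upper} gives a robust factor of linear size as long as its hypotheses hold uniformly. When a porous sample grows at a fixed number of cells per pore, $N_\Gamma\simeq N$, and no such guarantee exists.

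They also separate preconditioning from stabilization. With a fixed fictitious stiffness on the trimmed cells, the comparison of Section~\ref{sec:resolved} applies to all active cells. By \cite{LPS}, a factor with $O(N)$ entries then gives a bounded condition number on the same domains. The superlinear cost is the price of retaining the unmodified discrete problem.

The pyramids in our examples are placed deliberately, and the exponent $C$ that results from Appendix~\ref{app:code} is very large. The lower bounds exclude uniform guarantees, but they do not predict iteration counts on measured geometries, and they are consistent with the good performance reported in \cite{source,Jomo,mg}. Whether a random displacement of the mesh restores near-linear cost on all resolved porous domains remains open.

\appendix

\section{Routing in the lattice}\label{app:routing}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
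Place the vertices at distinct sites $(i,j,2)$ with $i\equiv j\equiv2\pmod6$ and $i,j=O(\sqrt n)$. Continue the four lattice edges at such a site along disjoint paths to $(i,j,3)$, $(i\pm2,j,3)$ and $(i,j+2,3)$, the last path passing through layer $1$. Call the vertical lines above these four sites \emph{shafts}. All shafts are distinct, and both of their horizontal coordinates are even. Give each end of each edge of the graph its own shaft.

To join the shafts at $(i,j)$ and $(i',j')$, choose an odd height $k$. Ascend the first shaft, follow the straight segments
\begin{align*}
(i,j,k)&\to(i,j+1,k)\to(i,j+1,k+1)\to(i'+1,j+1,k+1)\\
&\to(i'+1,j+1,k+2)\to(i'+1,j',k+2)\to(i'+1,j',k+3)\to(i',j',k+3),
\end{align*}
and descend the second shaft. Every intermediate site has an odd horizontal coordinate, so it lies on no shaft.

We use the heights $k_0,k_0+4,k_0+8,\dots$, where $k_0$ is the first odd integer above $\sqrt n+3$. Two routes can meet only if they have the same height and share the value of $j$ or of $i'$. Each route shares one of these values with $O(\sqrt n)$ others. A greedy choice among $O(\sqrt n)$ heights therefore avoids all intersections, and it takes $O(n^{3/2})$ operations.
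\end{proof}

\section{Construction of the encoded system}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
\emph{The graph.} There is a $\delta\in(0,1)$ such that, for all large $n$, some simple $32$-regular bipartite graph with $n$ vertices on each side satisfies
\begin{equation}\label{eq:expansion}
|\Nb(Y)|\geq30|Y|\ \ \text{if }|Y|\leq\delta n,\qquad|\Nb(Y)|\geq|Y|+\frac{|Y|(n-|Y|)}{2n},
\end{equation}
for all sets $Y$ on either side. Here $\Nb(Y)$ is the set of neighbors. A random regular bipartite graph has the first property with probability tending to one \cite[Section~4.6]{HLW}. Its second eigenvalue is at most $2\sqrt{31}+o(1)<16$ with probability tending to one \cite{BDH}. Tanner's inequality \cite{Tanner} then gives $|\Nb(Y)|\geq4|Y|/(1+3|Y|/n)$, which implies the second property.

Call the two sides equations and variables. Delete $r$ equations with disjoint neighborhoods, which is possible because $r\leq n/32^2$. On the remaining edges, choose the entries of $\G$ independently and uniformly in $[1,2]$. They all have distance at least $n^{-2}$ from $\Theta$ with probability $1-O(1/n)$.

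\emph{Properties (i) and (ii).} Two equations have at least $60$ neighbors together, so they share at most four. For the inequalities we use the argument of \cite{BGIKS}. Let $y$ and $Z$ be as in (ii), and order the support of $y$ by decreasing modulus. Give each edge at an equation $\alpha$ in the support the weight $|y_\alpha|$. Call an edge \emph{late} if an earlier equation already contains its variable.

By \eqref{eq:expansion}, the first $k$ equations have at most $2k$ late edges. Summation by parts shows that the late edges have total weight at most $2|y|_1$. The other edges that end outside $Z$ have total weight at least $(32-8-2)|y|_1$, and they end at distinct variables. As the entries lie in $[1,2]$,
\[
|(\G^Ty)_{Z^c}|_1\geq(22-2\cdot2)|y|_1\geq|y|_1 .
\]
Interchanging the two sides, with the deleted equations in the role of $Z$, proves (i).

\emph{The sets $\mathcal{U}(Z)$.} Start with $\mathcal{U}=\emptyset$. As long as an equation outside $\mathcal{U}$ has more than eight variables in $Z\cup\Nb(\mathcal{U})$, add it to $\mathcal{U}$. The result $\mathcal{U}(Z)$ is the least set closed under this rule, so it increases with $Z$. Each step adds at most $23$ variables. While $|\mathcal{U}|\leq\delta n$, \eqref{eq:expansion} gives $30|\mathcal{U}|\leq|Z|+23|\mathcal{U}|$. For $|Z|\leq\delta n$ the process therefore stops with $|\mathcal{U}(Z)|\leq|Z|/7$, and $\bar Z=Z\cup\Nb(\mathcal{U}(Z))$ has at most $5|Z|$ elements.

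\emph{Property (iii).} We treat nearly sparse vectors and spread vectors separately, as is customary for random matrices \cite{RV}. Put
\[
\zeta=2^{-29}\delta^2,\qquad\delta'=\zeta/20,\qquad k=\lceil4/\zeta\rceil,\qquad\theta_0=n^{-3},\qquad\theta_{j+1}=\theta_j^{\,k},
\]
and define $K_0$ by $n^{-K_0}=\theta_k$. By \eqref{eq:expansion}, $|\Nb(Y)|\geq|Y|+\zeta n$ whenever $\delta n<|Y|\leq n-r$.

Suppose that (iii) fails for some $Z$ and $y$. Setting $y$ to zero on $\mathcal{U}(Z)$ does not change $\G^Ty$ outside $\bar Z$. After normalization we obtain a vector $y$ that vanishes on $\mathcal{U}(Z)$ and satisfies
\[
|y|_\infty=1,\qquad|(\G^Ty)_{\bar Z^c}|_\infty<\theta_k .
\]
Let $Y_j=\{\alpha:|y_\alpha|\geq\theta_j\}$. If $|Y_0|\leq\delta n$, apply (ii) to $y_{Y_0}$ and $\bar Z$. This gives $1\leq n(\theta_k+64\theta_0)$, which is false for large $n$. Hence $|Y_j|>\delta n$ for all $j$.

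There is a $j<k$ with $|Y_{j+1}\setminus Y_j|\leq\zeta n/4$. Round $y$ towards zero to a vector $\hat y$ of integer multiples of $\theta_{j+1}$. Its support is $Y_{j+1}$. On $Y_j$ we still have $|\hat y_\alpha|\geq\theta_j$, because $\theta_j$ is a multiple of $\theta_{j+1}$. The set $X=\Nb(Y_j)\setminus\bar Z$ has three properties:
\begin{enumerate}
\item $|X|\geq|{\rm supp}\,\hat y|+\zeta n/2$, since $|\bar Z|\leq\zeta n/4$;
\item every $i\in X$ occurs in an equation $\alpha$ with $|\hat y_\alpha|\geq\theta_j$;
\item $|(\G^T\hat y)_i|\leq65\theta_{j+1}$ for every $i\in X$.
\end{enumerate}

It remains to show that such a triple $(j,\hat y,X)$ is unlikely to exist. Fix one that has the first two properties; these do not depend on the random entries. Given the other entries of column $i$, the third property confines $G_{\alpha i}$ to an interval of length at most $130\theta_{j+1}/\theta_j$. The columns are independent, so the third property has probability at most $(130\theta_{j+1}/\theta_j)^{|X|}$.

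There are at most $4^n$ choices of $X$ and of the support $Y$ of $\hat y$, and at most $(2/\theta_{j+1})^{|Y|}$ vectors $\hat y$ with that support. Since $\theta_{j+1}^{\zeta/2}\leq\theta_j^2$, the probability that (iii) fails is at most
\[
\sum_{j<k}4^n\,260^n\,\theta_j^{-n}\,\theta_{j+1}^{\zeta n/2}\leq k\,(1040\,\theta_0)^n ,
\]
which tends to zero. A matrix with all the required properties therefore exists for large $n$.
\end{proof}

\end{document}
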